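# STOCHASTIC TRAFFIC EQUILIBRIA: LOWER BOUNDS ON THE SAMPLE SIZE FOR EXPECTED RESIDUAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected residual minimization (ERM) formulation of Chen, Wets and Zhang predicts traffic flows under uncertainty by minimizing an expected gap function. This paper studies how accurately it can be solved from $N$ independent samples. We consider networks with $n$ prescribed paths and Bureau of Public Roads link costs of exponent $p$, with total demand and path costs at most one. For $p=1$, an expected objective error $O(\sqrt{\ln n/N})$ is attainable. For every fixed $p>1$, we show that every method has worst-case error at least $n^{-o(1)}\min\{1,\sqrt{n/N}\}$, even with deterministic demand and at most two paths per origin-destination pair. Global minimizers of the smoothing sample average approximation, with a small enough smoothing parameter, are therefore optimal up to a factor $n^{o(1)}$. When the number of paths per pair is bounded, some loss in the lower bound is necessary: these minimizers have error $O((\ln n)^{-1/6}\sqrt{n/N})$. A second example, in which every path of the graph is available and only the demand is random, gives the weaker lower bound $n^{c/\ln\ln n}/\sqrt N$ for $p>1$ and $N\ge n$. Both examples are built from Reed–Muller codes.

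**Key words.** Stochastic variational inequalities, expected residual minimization, traffic equilibrium, sample average approximation, minimax lower bound, locally decodable codes.

**AMS subject classifications.** 90C33, 90C15, 90B20, 62C20.

## 1. Introduction

A traffic equilibrium in a random environment is described by a family of variational inequalities, one for each scenario $\xi\in\Xi$. The available paths are partitioned into nonempty sets $I_1,\dots,I_m$, one for each origin-destination (OD) pair. Let $A$ be the OD-path incidence matrix and $\Delta$ the link-path incidence matrix, and write $a\in j$ if path $j$ uses link $a$. The feasible flows and the path costs are

$$X_\xi=\{u\ge0\mid Au=b_\xi\},\qquad F_j(\xi,u)=\sum_{a\in j}\big(\alpha_a(\xi)+\sigma_a(\xi)(\Delta u)_a^p\big).\tag{1.1}$$

Here $p\ge1$, and the demands $b_\xi$, the free-flow times $\alpha_a(\xi)$ and the coefficients $\sigma_a(\xi)$ are nonnegative and measurable. These are the Bureau of Public Roads costs, with $\sigma_a$ determined by the capacity of link $a$. A flow $u\in X_\xi$ is an equilibrium exactly when the gap function

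$$g(\xi,u)=\max_{y\in X_\xi}(u-y)^TF(\xi,u)=\sum_{i=1}^m\sum_{j\in I_i}u_j\Big(F_j(\xi,u)-\min_{l\in I_i}F_l(\xi,u)\Big)\tag{1.2}$$

vanishes. Usually no single flow is an equilibrium in all scenarios. Chen, Wets and Zhang [7] compare two substitutes.

- The *expected value* (EV) formulation solves the variational inequality with averaged data.
- The *expected residual minimization* (ERM) formulation, which goes back to [5], takes in [7] the form

$$\min_{x\in D}\ \varphi(x)=E[f(\xi,x)],\qquad f(\xi,x)=g(\xi,u(\xi,x)),\qquad u(\xi,x)=x+A^\dagger(b_\xi-Ax).\tag{1.3}$$

The Moore–Penrose inverse is given by $(A^\dagger b)_j=b_i/|I_i|$ for $j\in I_i$. We take

$$D=\{x\ge0\mid Ax=\underline b\},\qquad \underline b_i=\inf_{\xi\in\Xi}(b_\xi)_i .$$

The largest feasible set allowed in [7] is $D+\operatorname{range}A^T$. It gives the same problem, because $u(\xi,\cdot)$ is constant along $\operatorname{range}A^T$.

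It is shown in [7] that (1.3) is convex for $p=1$, and that cluster points of the minimizers of a smoothing sample average approximation (SSAA) solve (1.3) almost surely. The experiments there use $p=1,2,4$. No rate of convergence is given. We ask how many samples are needed, by SSAA or by any other method. To compare networks of different sizes, we fix the units of flow and time.

ASSUMPTION 1. *For every $\xi\in\Xi$, we have $\sum_i(b_\xi)_i\le1$ and $F_j(\xi,u)\le1$ for all paths $j$ and all $u\in X_\xi$.*

DEFINITION 1.1. *A* model $\mathcal M$ *consists of data of the form (1.1) that satisfy Assumption 1. Its* minimax error *is*

$$R_N(\mathcal M)=\inf_{\hat x}\ \sup_P\ \Big(E[\varphi(\hat x)]-\min_D\varphi\Big).$$

*Here $P$ ranges over the distributions on $\Xi$, and $\hat x\in D$ ranges over all measurable, possibly randomized, functions of $N$ independent samples from $P$. For $r\ge2$, let $R(p,r;n,N)$ be the supremum of $R_N(\mathcal M)$ over models with exponent $p$, at most $n$ paths, and at most $r$ paths per OD pair.*

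Thus a method knows the model and may use unlimited computation. Only $P$ is unknown.

Related work on ERM-formulations treats convexity, regularization and more general recourse [1, 6, 17]. For general Lipschitz stochastic programs, a sample size roughly linear in the dimension suffices [13]. Sample average approximation can need that many samples even for convex problems [8], as shown by examples that strengthen those of [12]. These lower bounds concern one method and specially designed objectives, which stochastic approximation [11] minimizes with far fewer samples. The work closest to ours in technique is that of Briët, Dvir and Gopi [3]. They relate locally decodable codes [9] to slow uniform convergence of averages of smooth functions on the Boolean cube, and they consider examples given by lines over finite fields. We take this idea from them. Their results do not concern gap functions or the error of arbitrary optimization methods. We know of no earlier lower bound for (1.3) that grows polynomially with the size of the network.

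Our main result is that the sample complexity of (1.3) changes abruptly at $p=1$. A standard argument gives

$$R(1,r;n,N)\le\sqrt{8\ln r/N}.\tag{1.4}$$

In contrast, for every $p>1$, $r\ge2$, $n\ge n_0(p)$ and $N\ge1$, we prove

$$e^{-4\sqrt{\ln n\,\ln\ln n}}\,\min\Big\{1,\sqrt{\frac nN}\Big\}\ \le\ R(p,r;n,N)\ \le\ \frac{C(p,r)}{(\ln n)^{1/6}}\sqrt{\frac nN}.\tag{1.5}$$

Hence $R(p,r;n,N)=n^{1/2-o(1)}N^{-1/2}$ for fixed $p>1$ and $r$, uniformly in $N\ge n$. The upper bound is attained by global minimizers of SSAA. The lower bound needs only random capacities. It holds although each scenario is a monotone problem with separable link costs, and although the EV-formulation of the same model can be solved with a sample size independent of $n$.

In (1.5) the path set is part of the data, as in path-based traffic assignment, and need not contain every path of the underlying graph. For networks in which all paths are available, we prove the weaker lower bound $n^{c/\ln\ln n}/\sqrt N$ for $p>1$, large $n$ and $N\ge n$. This still excludes any analogue of (1.4) with a power of $\ln n$.

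In Section 2, we give a Lipschitz bound for the residual function and treat the two convex cases. In Section 3, we prove the upper bounds for SSAA. In Section 4, we construct the networks that give the lower bounds. That section uses only Lemma 2.1 from the preceding ones.

Throughout, $\|\cdot\|_1$ is the $\ell_1$ norm and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p$ and $r$ in Section 3, and only on $p$ in Section 4.

## 2. The residual function and the convex cases

For the costs (1.1), the gap function has a Lipschitz constant that does not depend on the network.

LEMMA 2.1. *Fix $\xi$, and suppose that all path costs are at most $\kappa$ on $X_\xi$. For each $y\in X_\xi$, the partial derivatives of $u\mapsto(u-y)^TF(\xi,u)$ are at most $(p+1)\kappa$ in absolute value on $X_\xi$. Consequently,*

$$|g(\xi,u)-g(\xi,u')|\le(p+1)\kappa\|u-u'\|_1,\qquad u,u'\in X_\xi .$$

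*Proof.* With $v=\Delta u$ and $w=\Delta y$, the $j$th partial derivative is

$$F_j(\xi,u)+p\sum_{a\in j}\sigma_av_a^{p-1}(v_a-w_a).$$

This is at most $\kappa+p\kappa$. Convexity of the $p$th power gives $pv_a^{p-1}(v_a-w_a)\ge v_a^p-w_a^p$, so the derivative is at least $-F_j(\xi,y)\ge-\kappa$. Taking the maximum over $y$ preserves the Lipschitz constant. □

For $x,x'\in D$, we have $u(\xi,x)\in X_\xi$ and $u(\xi,x)-u(\xi,x')=x-x'$. Under Assumption 1, therefore,

$$0\le f(\xi,x)\le1,\qquad |f(\xi,x)-f(\xi,x')|\le(p+1)\|x-x'\|_1.\tag{2.1}$$

The next proposition is a routine application of entropic mirror descent [11]. It serves as the point of comparison for the lower bounds.

PROPOSITION 2.2. *Consider a model with at most $r$ paths per OD pair.*

*(i) If $p=1$, then $R_N(\mathcal M)\le\sqrt{8\ln r/N}$.*

*(ii) Let $p\ge1$ and let the demand be deterministic. Let $\bar g(x)=\max_{y\in D}(x-y)^TE[F(\xi,x)]$ be the gap of the EV-formulation. There is a method that uses $N$ samples and satisfies $E[\bar g(\hat x)]\le2\sqrt p\,(2\ln r/N)^{1/4}$.*

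*Proof.* Suppose that $h(\xi,\cdot)$ is convex on $D$ and has subgradients with entries in $[-L,L]$. Start from the even split $x^1=A^\dagger\underline b$. Given such a subgradient $G^\nu$ of $h(\xi^\nu,\cdot)$ at $x^\nu$, multiply $x_j^\nu$ by $\exp(-\eta G_j^\nu)$ and rescale each block $I_i$ to total mass $\underline b_i$. Take $\eta=L^{-1}\sqrt{2\ln r/N}$. The regret bound for exponential weights [4, Theorem 2.2], summed over the blocks, gives

$$\sum_{\nu=1}^N(G^\nu)^T(x^\nu-x)\le\sum_i\underline b_i\,L\sqrt{2N\ln r},\qquad x\in D .$$

Since $x^\nu$ is independent of $\xi^\nu$, the average $\hat x$ of the iterates satisfies

$$E[\bar h(\hat x)]-\min_D\bar h\le L\sqrt{2\ln r/N},\qquad \bar h=E[h(\xi,\cdot)].\tag{2.2}$$

(i) The Jacobian $\Delta^T\operatorname{diag}(\sigma)\Delta$ of $F$ is constant and positive semidefinite, so each function $u\mapsto(u-y)^TF(\xi,u)$ is convex. By Lemma 2.1, (2.2) applies to $h=f$ with $L=2$.

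(ii) Here $X_\xi=D$. Use the Beckmann potential [2],

$$h(\xi,x)=\sum_a\Big(\alpha_av_a+\frac{\sigma_a}{p+1}v_a^{p+1}\Big),\qquad v=\Delta x .$$

Its gradient is $F(\xi,x)$, so (2.2) holds with $L=1$. For $y\in D$ and $w=\Delta y$, the second derivative of $\lambda\mapsto h(\xi,x+\lambda(y-x))$ on $[0,1]$ is at most $p\sum_a\sigma_a(v_a^{p+1}+w_a^{p+1})\le2p$. Hence

$$\min_D\bar h\le\bar h(x)-\lambda\bar g(x)+p\lambda^2,\qquad 0\le\lambda\le1 .$$

The choice $\lambda=\bar g(x)/(2p)$ gives $\bar g(x)^2\le4p(\bar h(x)-\min_D\bar h)$. Now apply (2.2) and Jensen's inequality. □

## 3. Error bounds for the smoothing sample average approximation

In this section we fix a model with at most $n$ paths, $n\ge3$, and at most $r$ paths per OD pair. The SSAA-method of [7] minimizes over $D$ the function $\Phi_\mu^N(x)=\frac1N\sum_{\nu=1}^N\tilde f(\xi^\nu,x,\mu)$, where

$$\tilde f(\xi,x,\mu)=u^TF(\xi,u)+\mu\sum_i(b_\xi)_i\ln\sum_{j\in I_i}e^{-F_j(\xi,u)/\mu},\qquad u=u(\xi,x).$$

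We set $\tilde f=f$ for $\mu=0$. Then

$$0\le\tilde f-f\le\mu\ln r.\tag{3.1}$$

The usual covering argument gives an error of order $\sqrt{n/N}$. To improve on it, we show that the residual can be estimated from the paths of a few travellers.

DEFINITION 3.1. *Scenarios $\xi_1,\dots,\xi_k$ are $\gamma$-shattered if there are numbers $h_1,\dots,h_k$ and points $x^s\in D$, $s\in\{-1,1\}^k$, such that $s_\nu(f(\xi_\nu,x^s)-h_\nu)\ge\gamma$ for all $s$ and $\nu$. Let $d(\gamma)$ be the supremum of such $k$.*

Let $H(t)$ be the supremum, over finitely supported probability measures $Q$, of the logarithm of the $t$-covering number of $\{f(\cdot,x)\mid x\in D\}$ in $L_2(Q)$. The following result holds for any class of functions bounded by one.

LEMMA 3.2. [10, Theorem 1] *There are absolute constants $C_0$ and $c_0\in(0,1]$ such that $H(t)\le C_0\,d(c_0t)\ln(2/t)$ for $0<t<1$.*

LEMMA 3.3. *Let $0<\gamma\le1$ and $M=\lceil8(p+1)n/\gamma\rceil$. There are an integer $q\le C\gamma^{-4}$ and a map $w:D\to\{1,\dots,r\}^M$ with the following property. For each $\xi$, there is a randomized procedure that reads at most $q$ positions of $w(x)$ and returns a number $Y\in[0,1+r^p]$, such that*

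*(i) the positions are chosen independently of $x$, and each position is read with probability at most $rq/M$;*

*(ii) $|E[Y]-f(\xi,x)|\le\gamma/2$ for all $x\in D$.*

*Proof.* Give OD pair $i$ a block of $M_i=\lfloor M\underline b_i\rfloor$ positions, and fill the unused positions with a fixed symbol. Each position in the block represents flow $1/M$ and records a path in $I_i$. Assign $\lfloor Mx_j\rfloor$ positions to each path $j\in I_i$ other than the first, and assign the rest to the first path. This defines $w(x)$. If we also put the leftover flow $\underline b_i-M_i/M$ on the first path, we obtain $x'\in D$ with $\|x-x'\|_1\le2n/M$. By (2.1),

$$|f(\xi,x)-f(\xi,x')|\le\gamma/4.\tag{3.2}$$

Fix $\xi$, and put $b=b_\xi$, $u=u(\xi,x')$ and $v=\Delta u$. The flow $u$ of pair $i$ consists of the part recorded in its block and a remainder that does not depend on $x$. To *draw a traveller* of a pair $i$ with $b_i>0$, we read a uniformly random position of its block with probability $M_i/(Mb_i)$, and otherwise sample a path from the remainder. This returns path $j$ with probability $u_j/b_i$. It reads a given position of the block with probability $1/(Mb_i)$.

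Let $W_a$ be the set of pairs that have a path through link $a$, and let $V_a=\sum_{i\in W_a}b_i$. The feasible flow $A^\dagger b$ puts at least $V_a/r$ on link $a$. Assumption 1 therefore gives

$$\sum_{a\in j}\pi_a\le1\quad\text{for every path }j,\qquad\text{where }\pi_a=\sigma_aV_a^p/r^p.\tag{3.3}$$

Let $L=\lceil(8(p+1)r^{p+1}/\gamma)^2\rceil$. To *test a link* $a$ with $V_a>0$, draw $L$ independent travellers, each from a pair $i\in W_a$ chosen with probability $b_i/V_a$. If $\theta_a$ is the fraction of them that use $a$, then

$$E\big|\theta_a^p-(v_a/V_a)^p\big|\le p/\sqrt L .$$

To *test a path* $j$, repeat the following $L$ times independently: choose $a\in j$ with probability $\pi_a$, test it and record $\theta_a^p$; with the remaining probability, record zero. Let $\hat F_j$ be $\sum_{a\in j}\alpha_a$ plus $r^p$ times the average record. Since $F_j(\xi,u)=\sum_{a\in j}\alpha_a+r^p\sum_{a\in j}\pi_a(v_a/V_a)^p$, we have

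$$0\le\hat F_j\le1+r^p,\qquad E|\hat F_j-F_j(\xi,u)|\le(p+1)r^p/\sqrt L .$$

The procedure chooses pair $i$ with probability $b_i$, and returns zero with the remaining probability. Having chosen $i$, it draws a traveller of that pair, with path $j$, tests all paths in $I_i$, and returns $Y=\hat F_j-\min_{l\in I_i}\hat F_l$. By (1.2),

$$|E[Y]-f(\xi,x')|\le2r(p+1)r^p/\sqrt L\le\gamma/4 .$$

Together with (3.2), this proves (ii).

At most $q=1+rL^2$ positions are read, and their choice does not depend on $x$. Link $a$ is tested at most $rV_aL\pi_a$ times in expectation. If $i\in W_a$, each such test reads a given position of block $i$ on average $L/(MV_a)$ times. Applying (3.3) to the paths in $I_i$, we see that the expected number of times this position is read is at most

$$\frac1M+\frac{rL^2}{M}\sum_{a:\,i\in W_a}\pi_a\le\frac{1+r^2L^2}{M}\le\frac{rq}M .$$

This proves (i). □

The next proof is the random sampling argument of Katz and Trevisan [9], applied to the words $w(x^s)$.

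LEMMA 3.4. *For $0<\gamma\le1$, we have $d(\gamma)\le C\gamma^{-3}n^{1-c\gamma^4}$.*

*Proof.* Let $\xi_1,\dots,\xi_k$ be $\gamma$-shattered. Then $h_\nu\in[0,1]$. Choose $s\in\{-1,1\}^k$ uniformly at random, and let $Y_\nu$ be the output of the procedure for $\xi_\nu$ on $w(x^s)$. Put

$$Z_\nu=\frac{Y_\nu-h_\nu}{1+r^p},\qquad\beta=\frac{\gamma}{4(1+r^p)} .$$

Then $|Z_\nu|\le1$ and $E[s_\nu Z_\nu]\ge2\beta$.

Fix $\nu$. Call a value of the procedure's internal randomness *good* if the conditional expectation of $s_\nu Z_\nu$ given that value is at least $\beta$. Good values have total probability at least $\beta$. Each of them reads a nonempty set of positions, because $E[s_\nu]=0$. Take a maximal family of good values whose sets of positions are pairwise disjoint, and let $J$ be its size. The union of these sets has at most $Jq$ elements and meets the set of every good value. Lemma 3.3(i) gives

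$$J\ge J_0:=\frac{\beta M}{rq^2}\ge\frac{cn}{q^2}.$$

Reveal each position of $w(x^s)$ independently with probability $\lambda=\min\{1,J_0^{-1/q}\}$. Since $(q^2/c)^{1/q}$ is bounded, $\lambda\le Cn^{-1/q}$. Let $U$ consist of the revealed positions and their symbols. With probability at least $1-(1-\lambda^q)^J\ge1/2$, one of the $J$ sets is revealed completely. In that case, run the procedure with the first such good value; otherwise return zero. The choice of value is independent of $s$. We obtain a function of $U$ with values in $[-1,1]$ whose product with $s_\nu$ has mean at least $\beta/2$. Thus $E\big|E[s_\nu\mid U]\big|\ge\beta/2$.

By Pinsker's inequality, the mutual information satisfies

$$I(s_\nu;U)\ge\tfrac12E\big[(E[s_\nu\mid U])^2\big]\ge\beta^2/8 .$$

The $s_\nu$ are independent, and the revealed set is independent of $s$ and has expected size $\lambda M$. Hence

$$k\beta^2/8\le I(s;U)\le\lambda M\ln r .$$

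It follows that $k\le C\gamma^{-3}n^{1-1/q}$, where $q\le C\gamma^{-4}$. □

THEOREM 3.5. *Let $p\ge1$ and $\mu\ge0$, let the samples be independent with distribution $P$, and let $x_\mu^N$ be a measurable global minimizer of $\Phi^N_\mu$ on $D$. Then $E[\varphi(x_\mu^N)]-\min_D\varphi-\mu\ln r$ is bounded above by each of the following:*

*(i) $C(p)\sqrt{n/N}$, with a constant that does not depend on $r$;*

*(ii) $C(\ln n)^{-1/6}\sqrt{n/N}$;*

*(iii) $C\gamma+C\gamma^{-2}\sqrt{n^{1-c\gamma^4}/N}$, for every $\gamma\in(0,1)$.*

*Proof.* Let $x^*$ minimize $\varphi$. By (3.1), $\Phi_0^N(x_\mu^N)\le\Phi_0^N(x^*)+\mu\ln r$. It therefore suffices to bound $E\sup_D(\varphi-\Phi_0^N)$. Symmetrization and Dudley's entropy bound [15, Chapters 4 and 5] give, with an absolute constant $C_1$,

$$E\sup_D(\varphi-\Phi_0^N)\le C_1t_0+\frac{C_1}{\sqrt N}\int_{t_0}^1\sqrt{H(t)}\,dt,\qquad0\le t_0\le1.\tag{3.4}$$

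Since $D$ lies in the unit $\ell_1$ ball, (2.1) and a comparison of volumes yield

$$H(t)\le n\ln\big(1+2(p+1)/t\big).\tag{3.5}$$

Taking $t_0=0$ proves (i). By Lemmas 3.2 and 3.4,

$$H(t)\le H(\gamma)\le C\gamma^{-4}n^{1-c\gamma^4},\qquad t\ge\gamma.\tag{3.6}$$

Taking $t_0=\gamma$ proves (iii). For (ii), take $t_0=0$, and use (3.5) on $(0,\gamma)$ and (3.6) on $(\gamma,1)$. The integral in (3.4) is then at most

$$C\sqrt n\,\big(\gamma^{5/6}+\gamma^{-2}n^{-c\gamma^4/2}\big).$$

For $\gamma=(\ln n)^{-1/5}$, both terms in parentheses are $O((\ln n)^{-1/6})$. □

**Remark 1.** *Part (ii) with $\mu\le N^{-1/2}$ gives the upper bound in (1.5). Part (iii) shows that, for fixed $p$ and $r$ and any fixed accuracy, SSAA needs only $O(n^{1-\delta})$ samples, for some $\delta>0$ depending on these three quantities.*

## 4. Traffic networks that require large samples

In this section $p>1$. Both examples have $2k+1$ scenarios, whose probabilities hide $k$ signs. A good flow must reflect most of these signs, and a code makes it possible for one flow to reflect all of them.

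### 4.1. A code and a testing bound

The first lemma is a classical property of Reed–Muller codes; see [16] for background. We include its proof.

LEMMA 4.1. *Let $q\ge2$ be a power of two, $t\ge2$, $Z=\mathbb F_q^t$, and*

$$J=q^{t-1},\qquad k=\binom{t+q-2}{t-1}.$$

*Then $k\le q^t$, and there are $k$ partitions $Z=L_{i1}\cup\dots\cup L_{iJ}$, $i=1,\dots,k$, into sets of size $q$ with the following property. For every $s\in\{-1,1\}^k$ there is $c^s\in\{0,1\}^Z$ such that*

$$\prod_{z\in L_{il}}(-1)^{c^s_z}=s_i\qquad\text{for all }i,l.\tag{4.1}$$

*Proof.* The homogeneous polynomials of degree $q-1$ in $t$ variables over $\mathbb F_q$ form a space of dimension $k$. All exponents are less than $q$, so distinct polynomials in this space define distinct functions on $Z$. Hence there are distinct points $d_1,\dots,d_k\in Z$, necessarily nonzero, at which the values of such a polynomial $Q$ can be prescribed arbitrarily. Let $L_{i1},\dots,L_{iJ}$ be the lines with direction $d_i$.

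The coefficient of $\lambda^{q-1}$ in $Q(z+\lambda d_i)$ is $Q(d_i)$. The sum $\sum_{\lambda\in\mathbb F_q}\lambda^j$ is zero for $0\le j<q-1$, and equals $-1=1$ for $j=q-1$. Therefore $\sum_{z\in L_{il}}Q(z)=Q(d_i)$.

Prescribe $Q(d_i)=0$ if $s_i=1$, and $Q(d_i)=1$ otherwise. Take an $\mathbb F_2$-linear map $\ell:\mathbb F_q\to\mathbb F_2$ with $\ell(1)=1$, and put $c_z^s=\ell(Q(z))$. □

The second lemma adapts Assouad's method [14, Chapter 2].

LEMMA 4.2. *Consider data of the form (1.1) with $\Xi=\{0\}\cup\{(i,\epsilon)\mid1\le i\le k,\ \epsilon=\pm1\}$. Suppose that the total demand is at most $\beta$ and that all path costs on $X_\xi$ are at most $\kappa$, for every $\xi$. Suppose also that there are $\rho\in(0,1)$, $\gamma>0$, a set $D'\subseteq D$ and a measurable map $x\mapsto x'$ from $D$ to $D'$ such that the following hold.*

*(a) For all $x\in D$ and $\xi\ne0$,*
$$(1-\rho)f(0,x')+\rho f(\xi,x')\le(1-\rho)f(0,x)+\rho f(\xi,x).$$

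*(b) On $D'$, the function $f(0,\cdot)$ is constant and*
$$f((i,\epsilon),x)=K_{i,\epsilon}+\zeta_i(x)-\epsilon\gamma\,\omega_i(x),$$
*with constants $K_{i,\epsilon}$ and functions $\zeta_i\ge0$ and $|\omega_i|\le1$.*

*(c) For every $s\in\{-1,1\}^k$ there is $x^s\in D'$ with $\zeta_i(x^s)=0$ and $\omega_i(x^s)=s_i$ for all $i$.*

*Then a change of units gives a model $\mathcal M$ such that, for all $N\ge1$,*

$$R_N(\mathcal M)\ge\frac{\rho\gamma}{8\beta\kappa}\min\{1,\sqrt{k/N}\}.$$

*Proof.* Replacing $b,\alpha,\sigma$ by $b/\beta,\ \alpha/\kappa,\ \sigma\beta^p/\kappa$ enforces Assumption 1 and divides the residual by $\beta\kappa$. We work in the original units.

Let $\lambda=\frac14\min\{1,\sqrt{k/N}\}$. For $s\in\{-1,1\}^k$ define

$$P_s(0)=1-\rho,\qquad P_s(i,\epsilon)=\frac{\rho(1+\lambda\epsilon s_i)}{2k},$$

and let $\varphi_s$ be the corresponding objective. By (b), $\varphi_s$ equals a constant plus $\frac\rho k\sum_i(\zeta_i-\lambda\gamma s_i\omega_i)$ on $D'$. Thus (a) and (c) give, for every $x\in D$,

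$$\varphi_s(x)-\min_D\varphi_s\ge\varphi_s(x')-\varphi_s(x^s)\ge\frac{\rho\lambda\gamma}k\sum_{i=1}^k\big(1-s_i\omega_i(x')\big).\tag{4.2}$$

If $s$ and $\tilde s$ differ only in coordinate $i$, the Kullback–Leibler divergence of $P_s$ from $P_{\tilde s}$ is

$$\frac{\rho\lambda}k\ln\frac{1+\lambda}{1-\lambda}\le\frac{3\lambda^2}k .$$

By Pinsker's inequality, the two laws of the sample are at total variation distance at most $\sqrt{3N\lambda^2/(2k)}\le1/2$. For any method $\hat x$, the expectations of $\omega_i(\hat x')$ under these laws therefore differ by at most one. Pairing each $s$ with $\tilde s$, we find that the average of $s_iE_s[\omega_i(\hat x')]$ over all $s$ is at most $1/2$. By (4.2), the expected error averaged over $s$ is at least $\rho\lambda\gamma/2$. □

### 4.2. Random capacities

We need a gap function that detects the parity in (4.1) while losing only a power of $q$. For $\theta\in[0,1]$, put

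$$\tau(\theta)=(1+\theta)^p,\qquad\bar\tau(\theta)=2^p(2-\theta)^p,\qquad G(\theta)=(1-\theta)\big(\bar\tau(\theta)-\tau(\theta)\big).$$

Note that $\tau\le2^p\le\bar\tau\le4^p$. Write $\tau_j=\tau(j/q)$ for $0\le j\le q$. The next lemma is the only step of this subsection that requires $p>1$.

LEMMA 4.3. *There are constants $B,W,\eta>0$, depending only on $p$, with the following property. For every integer $q\ge2$ and $\epsilon=\pm1$, there are weights $w_{1,\epsilon},\dots,w_{q,\epsilon}>0$ with sum at most $W$, and a constant $K_\epsilon$, such that on $[0,1]$*

$$G(\theta)+B\big(4^p-\bar\tau(\theta)\big)+\sum_{j=1}^qw_{j,\epsilon}\big(\tau_j-\tau(\theta)\big)_+=K_\epsilon+\zeta(\theta)-\frac{\epsilon\eta}{q^2}\,\omega(\theta).\tag{4.3}$$

*The functions $\zeta$ and $\omega$ do not depend on $\epsilon$. They satisfy $\zeta\ge0$ and $|\omega|\le1$, with $\zeta(j/q)=0$ and $\omega(j/q)=(-1)^j$ for $0\le j\le q$.*

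*Proof.* Use $y=\tau(\theta)\in[1,2^p]$ as the variable, so that $\theta(y)=y^{1/p}-1$. The function $\phi(y)=\bar\tau(\theta(y))=2^p(3-y^{1/p})^p$ satisfies

$$\phi'(y)=-2^p(3y^{-1/p}-1)^{p-1}<0,\qquad\phi''(y)=\frac{3\cdot2^p(p-1)}{p\,y^{1+1/p}}\,(3y^{-1/p}-1)^{p-2}>0 .$$

By compactness, we can choose $B$ so that $\psi(y)=B\phi(y)-G(\theta(y))$ has $\psi'\le-2$ and $\psi''\ge2$ on $[1,2^p]$.

Let $\chi(y)=\cos(\pi q\theta(y))$. There is $\eta>0$, independent of $q$, such that $|\chi'|$ and $|\chi''|$ are at most $q^2/\eta$. Then $\psi_\epsilon=\psi-\epsilon\eta q^{-2}\chi$ is strictly decreasing and strictly convex, and $|\psi_\epsilon'|\le W:=1+\max|\psi'|$.

Let $\Lambda$ denote piecewise linear interpolation at $\tau_0,\dots,\tau_q$. The successive slopes of $\Lambda\psi_\epsilon$ satisfy $-W\le m_1<\dots<m_q<0$. Put $m_{q+1}=0$ and $w_{j,\epsilon}=m_{j+1}-m_j$. These weights are positive, their sum is $-m_1\le W$, and

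$$\sum_{j=1}^qw_{j,\epsilon}(\tau_j-y)_+=\Lambda\psi_\epsilon(y)-\psi_\epsilon(\tau_q).$$

The left side of (4.3) therefore equals

$$4^pB-\psi_\epsilon(\tau_q)+(\Lambda\psi-\psi)(y)-\epsilon\eta q^{-2}\Lambda\chi(y).$$

Take $\zeta=(\Lambda\psi-\psi)\circ\tau$ and $\omega=(\Lambda\chi)\circ\tau$. Convexity of $\psi$ gives $\zeta\ge0$, and the other properties follow from interpolation. □

**Example 4.1.** Take the partitions of Lemma 4.1. The network has a link $a_0$, and three links $a_{il}^{+1},a_{il}^{-1},\bar a_{il}$ for each $i\le k$ and $l\le J$. These links have zero free-flow time. There are four types of OD pairs, all with deterministic demand.

1. For each $z\in Z$, a pair with demand $1/q$ and two paths. The first consists of the links $a_{il}^{+1}$ and $a_{il}^{-1}$ with $z\in L_{il}$. The second consists of the links $\bar a_{il}$ with $z\in L_{il}$.
2. For each $l$, a pair with demand $1$ and a single path. It consists of $a_0$ and the links $a_{il}^{+1},a_{il}^{-1},\bar a_{il}$, $i=1,\dots,k$.
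3. For each $l$, each $j\in\{1,\dots,q\}$ and each $\epsilon=\pm1$, a pair with demand $w_{j,\epsilon}$. Its *direct path* is a private link of constant cost $\tau_j$. Its *detour* consists of $a_0$ and the links $a_{il}^\epsilon$, $i=1,\dots,k$.
4. For each $l$, a pair with demand $B$. Its direct path is a private link of constant cost $4^p$. Its detour consists of $a_0$ and the links $\bar a_{il}$, $i=1,\dots,k$.

These link sets become paths of a directed graph when consecutive links are joined by connectors of zero cost. Only the listed paths are available. Their number is $(6q+3)J\le8q^t$.

In scenario $(i,\epsilon)$, set $\sigma=1$ on $a_{il}^\epsilon$ and $\sigma=2^p$ on $\bar a_{il}$, for $l=1,\dots,J$. In scenario $0$, set $\sigma=(4^p+1)/J^p$ on $a_0$. All other coefficients $\sigma$ are zero.

THEOREM 4.4. *Let $p>1$. Each of the following bounds holds for some model with exponent $p$, at most $n$ prescribed paths, at most two paths per OD pair, and deterministic demands and free-flow times.*

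*(i) If $n\ge n_0(p)$, then for all $N\ge1$,*
$$R_N(\mathcal M)\ge e^{-4\sqrt{\ln n\,\ln\ln n}}\min\{1,\sqrt{n/N}\}.$$

*(ii) If $0<\delta<1$ and $n\ge n_0(p,\delta)$, then for all $N\le n^{1-\delta}$,*
$$R_N(\mathcal M)\ge c\,(\ln n)^{-2/\delta}.$$

*Proof.* We apply Lemma 4.2 to Example 4.1. Put $V=2+2W+B$. The total demand is at most $\beta=JV$. For every feasible flow, each link $a_{il}^{\pm1}$ or $\bar a_{il}$ carries at most $V$, and $a_0$ carries between $J$ and $JV$. In scenario $(i,\epsilon)$, a path contains at most one link with $\sigma=1$ and at most one with $\sigma=2^p$. Hence all path costs, in all scenarios, are at most $\kappa=(4^p+1)V^p$.

Since the demand is deterministic, $D=X_\xi$ and $u(\xi,x)=x$. Let $D'$ be the set of flows that use no detour, and obtain $x'$ from $x$ by moving all detour flow to the direct paths. If the total detour flow is $d$, then $\|x-x'\|_1=2d$.

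In scenario $0$, both paths of a pair of type 1 cost zero, and each detour costs at least one more than the corresponding direct path. Thus $f(0,x)\ge d$ and $f(0,x')=0$. For the other scenarios, Lemma 2.1 gives $f(\xi,x')\le f(\xi,x)+2(p+1)\kappa d$. Condition (a) follows with

$$\rho=\frac1{1+2(p+1)\kappa}.$$

Now let $x\in D'$, and let $\theta_{il}\in[0,1]$ be the total flow on the first paths of the pairs $z\in L_{il}$. In scenario $(i,\epsilon)$, link $a_{il}^\epsilon$ carries $1+\theta_{il}$ and costs $\tau(\theta_{il})$. Link $\bar a_{il}$ carries $2-\theta_{il}$ and costs $\bar\tau(\theta_{il})$. For each $l$, the contributions to (1.2) are as follows.

- The pairs $z\in L_{il}$ contribute $G(\theta_{il})$ in total, since $\tau\le\bar\tau$.
- The pair of type 2 contributes zero.
- The pairs of type 3 with sign $\epsilon$ contribute $\sum_jw_{j,\epsilon}(\tau_j-\tau(\theta_{il}))_+$. Those with sign $-\epsilon$ contribute a constant, since their detours cost zero.
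- The pair of type 4 contributes $B(4^p-\bar\tau(\theta_{il}))$.

By (4.3), condition (b) holds with

$$\zeta_i(x)=\sum_l\zeta(\theta_{il}),\qquad\omega_i(x)=\frac1J\sum_l\omega(\theta_{il}),\qquad\gamma=\frac{\eta J}{q^2}.$$

For (c), let $x^s\in D'$ put flow $c_z^s/q$ on the first path of pair $z$. Then $q\theta_{il}$ is an integer, so $\zeta(\theta_{il})=0$, and (4.1) gives $\omega(\theta_{il})=s_i$. Lemma 4.2 now yields

$$R_N(\mathcal M)\ge\frac c{q^2}\min\{1,\sqrt{k/N}\}.\tag{4.4}$$

It remains to choose $q$ and $t$. Given $q$, let $t$ be the largest integer with $8q^t\le n$. For both choices of $q$ below, $t\ge2$ when $n$ is large. We have

$$t\le\frac{\ln n}{\ln q},\qquad q^{t-1}\ge\frac n{8q^2},\qquad k\ge\Big(\frac qt\Big)^{t-1}.\tag{4.5}$$

(i) Put $\lambda=\sqrt{\ln n\,\ln\ln n}$, and let $q$ be the power of two in $[e^\lambda,2e^\lambda)$. Then $t\ln t\le\lambda$, so (4.5) gives $k\ge ne^{-3\lambda}/32$. The right side of (4.4) is at least $ce^{-7\lambda/2}\min\{1,\sqrt{n/N}\}$. This proves (i) for large $n$.

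(ii) Let $q$ be the power of two in $[(\ln n)^{1/\delta},2(\ln n)^{1/\delta})$. Then $t\sim\delta\ln n/\ln\ln n$. For large $n$, we therefore have $t\le q^\delta/2$ and $2^{t-1}\ge8q^2$. By (4.5),

$$k\ge2^{t-1}\Big(\frac n{8q^2}\Big)^{1-\delta}\ge n^{1-\delta}\ge N,$$

and (4.4) gives (ii). □

**Remark 2.** *Part (i) is the lower bound in (1.5). Part (ii) separates the two formulations. At accuracy $\frac c2(\ln n)^{-2/\delta}$, every method for the ERM-formulation of this model needs more than $n^{1-\delta}$ samples. By Proposition 2.2(ii), $O((\ln n)^{8/\delta})$ samples bring the expected EV-gap of the same model below that accuracy.*

### 4.3. Random demand

In the second example the link costs are deterministic, and every directed path from an origin to its destination is available. The example uses the fact that the recourse in (1.3) divides demand above $\underline b$ evenly among the paths.

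**Example 4.2.** Take again the partitions of Lemma 4.1. For each $z\in Z$ there are two links $a_{z0}$ and $a_{z1}$, each with its own end nodes and with cost $v^p$ at flow $v$. Every OD pair has its own origin and its own destination. To *attach* a pair to a link, we join the origin to the tail of the link, and the head of the link to the destination, by connectors of zero cost. Let $B$ be a positive integer, to be chosen below. There are three types of OD pairs.

1. For each $z$, a pair attached to $a_{z0}$ and $a_{z1}$. Its demand is $1$ in every scenario.
2. For each $i$, $l$ and $y\in\{0,1\}^{L_{il}}$, a pair attached to the $q$ links $a_{z,y_z}$, $z\in L_{il}$. Write $\operatorname{par}y=\prod_z(-1)^{y_z}$. Its demand is $q2^{2-q}$ in scenario $(i,\operatorname{par}y)$ and zero otherwise.
3. For each of the links $a_{z0},a_{z1}$, a pair attached to that link, which also has $B$ parallel links of constant cost $3^p$ from its origin to its destination. Its demand is zero in scenario $0$ and $B+1$ otherwise.

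Origins have no incoming links and destinations have no outgoing links. Hence the graph contains no further path from an origin to its destination.

THEOREM 4.5. *Let $p>1$ and $n\ge n_0(p)$. There is a model with exponent $p$ and at most $n$ paths, in which the link cost functions are deterministic and all directed paths of each OD pair are available, such that*

$$R_N(\mathcal M)\ge\frac{n^{1/(150\ln\ln n)}}{\sqrt N}\qquad\text{for all }N\ge n .$$

*Proof.* In Example 4.2, $\underline b$ vanishes on the pairs of types 2 and 3. Thus $D$ can be identified with $[0,1]^Z$, where $x_z$ is the flow that pair $z$ sends through $a_{z1}$.

In scenario $(i,\epsilon)$, each of the links $a_{z0},a_{z1}$ is attached to $2^{q-2}$ pairs of type 2 with positive demand. Together they send one unit of flow through it. The pair of type 3 sends another unit. The link costs are therefore

$$T_{z1}=(2+x_z)^p,\qquad T_{z0}=(3-x_z)^p .$$

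For $\theta\in[0,1]$ and $h\in\{0,2\}$, put

$$S(\theta)=(2+\theta)^p+(3-\theta)^p,\qquad G_h(\theta)=\max\{\theta,1-\theta\}\,\big|(h+\theta)^p-(h+1-\theta)^p\big| .$$

From (1.2) we obtain $f(0,x)=\sum_zG_0(x_z)$ and

$$f((i,\epsilon),x)=\sum_z\Big(G_2(x_z)+S(x_z)+B\big(2\cdot3^p-S(x_z)\big)\Big)-q2^{2-q}\sum_l\ \sum_{\operatorname{par}y=\epsilon}\ \min_{z\in L_{il}}T_{z,y_z}.\tag{4.6}$$

Let $D'=\{0,1\}^Z$, and obtain $x'$ by rounding each coordinate to a nearest integer, with ties rounded down. Since $p>1$, the function $S$ is strictly convex. It is also symmetric about $1/2$. Hence

$$S(x'_z)-S(x_z)\ge c_1|x_z-x_z'|,\qquad c_1=2\big(S(0)-S(1/2)\big)>0 .$$

Each variable $x_z$ occurs in $2^{q-1}$ of the minima in (4.6). Consequently $f(0,\cdot)$, and (4.6) without the term containing $B$, are Lipschitz in each coordinate with a constant $C_2q$, where $C_2$ depends only on $p$. Condition (a) of Lemma 4.2 thus holds with $\rho=1/2$ and $B=\lceil2C_2q/c_1\rceil$.

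On $D'$, the terms $G_0$, $G_2$ and $S$ are constant. The minimum in (4.6) equals $3^p$ if $y$ is the restriction of $x$ to $L_{il}$, and equals $2^p$ otherwise. Hence (b) holds with

$$\zeta_i=0,\qquad\omega_i(x)=\frac1J\sum_l\prod_{z\in L_{il}}(-1)^{x_z},\qquad\gamma=(3^p-2^p)\,2^{1-q}qJ .$$

Condition (c) holds with $x^s=c^s$.

The total demand is at most $\beta=(2B+5)qJ$. Under any flow in $X_\xi$, each link $a_{z0}$ or $a_{z1}$ carries at most $q+B+2$, so we may take $\kappa=(q+B+2)^p$. Lemma 4.2 gives

$$R_N(\mathcal M)\ge c\,2^{-q}q^{-p-1}\min\{1,\sqrt{k/N}\}.\tag{4.7}$$

Take $t=8q$. Then $k=\binom{9q-2}{q-1}\ge9^{q-1}$. The number of paths is $q^t(2^qk+2B+4)$, which is at most $q^{24q}$ for large $q$. Let $q$ be the largest power of two with $q^{24q}\le n$. Then $q\le\ln n$ and $(2q)^{48q}>n$, so $q\ge\ln n/(50\ln\ln n)$ for large $n$. Since $N\ge n\ge k$ and $\ln(3/2)>1/3$, (4.7) yields, for large $n$,

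$$\sqrt N\,R_N(\mathcal M)\ge c\,(3/2)^qq^{-p-1}\ge e^{q/3}\ge n^{1/(150\ln\ln n)} .\qquad\square$$

**Remark 3.** *The zero coefficients in the examples are a convenience. Add the same small positive number to every $\alpha_a$, $\sigma_a$ and demand, and change units again. The demands are then positive, and the link costs have the form $t_a^0(1+0.15(v_a/c_a(\xi))^p)$ used in [7], with deterministic $t_a^0>0$ and finite capacities. As the added number tends to zero, the sets $D$ converge in the Hausdorff distance, and the last expression in (1.2) converges uniformly on bounded sets. For given $n$ and $N$, Theorems 4.4 and 4.5 therefore hold for such models with half the stated bounds.*

**Remark 4.** *The lower bounds are worst-case statements and do not show that a particular road network needs many samples. The upper bounds of Section 3 concern global minimizers and do not address the cost of computing them. We have not determined the exact subpolynomial factor in (1.5), nor whether the exponent $1/2$ of $n$ persists when all paths of the graph must be available.*
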